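\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Private Distances Release in Trees without Heavy Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the private graph model of \citet{Sealfon16}, everyone knows the graph, and differential privacy (DP) protects its edge weights. For a tree with $V$ vertices and depth $h$, \citet{FanLi22} proved that all-pairs distances can be released under $\epsilon$-DP with additive error $O(\log^{1.5}V\cdot\log^{1.5}h\cdot\log(1/\gamma))/\epsilon$, where $\gamma$ is the failure probability. Their proof cuts the tree into heavy paths and runs a recursive private algorithm on each of them.\\

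\noindent We give a short, self-contained proof in which the tree is never cut. A depth-first walk places the vertices on a line so that every subtree is picked out by $O(\log h)$ dyadic intervals. One use of the Laplace mechanism and Markov's inequality then finish the proof. The resulting error bound is also smaller: $O(\log h\cdot\log(V/\gamma))/\epsilon$.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{DMNS06} limits how much a published statistic can reveal about any one person. In a road network the map is no secret, but travel times reflect the movements of individuals. \citet{Sealfon16} therefore considered graphs with public edges and private weights, and asked how accurately their distances can be published.

One distance is easy to release, since it moves by at most one when the weights move by one unit. The difficulty with all pairs is that a single edge can affect quadratically many distances. For trees with $V$ vertices and fixed privacy parameters, \citet{Sealfon16} obtained additive error $O(\log^{2.5}V)$ by splitting recursively at a centroid. The main theorem of \citet{FanLi22} gives error $O(\log^{1.5}V\cdot\log^{1.5}h)$ for depth $h$, which is better on shallow trees. That theorem is our subject. We do not treat their separate $\tilde O(V^{3/4})$ bound for grids, which has since been improved on all graphs~\citep{FLL22,Chen23,FLZ26,TE26}.

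The argument of Fan and Li is the only proof of the tree theorem that we know. It takes a heavy path decomposition~\citep{HT84}, calls Sealfon's algorithm on each heavy path, and perturbs the light edges separately. Its analysis needs the bound on the number of light edges along a path, the internal structure of Sealfon's recursion, and a concentration inequality of \citet{CSS10} that captures cancellation among Laplace variables. Our results compare with it as follows.

\begin{itemize}
\item \emph{A simpler proof.} We use none of these ingredients. We walk around the tree, spending on each edge a time equal to the number of vertices below it, and place each vertex at the time of its first visit. Every subtree then has an empty margin on both sides, of at least a $1/(2h)$ fraction of its width. Hence only $O(\log h)$ sizes of dyadic intervals are needed to separate it from the other vertices. This observation (Lemma~\ref{lem:cover}) is the only combinatorial step.

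\item \emph{A smaller error.} We obtain $O(\log V\cdot\log h)$ for fixed privacy parameters (Theorem~\ref{thm:main}). Each released distance involves $O(\log V)$ noise variables, against $O(\log V\cdot\log h)$ with heavy paths, and it is enough to add up their absolute values.
\end{itemize}

Several ideas are borrowed. The reduction to distances from the root is from \citet{Sealfon16}. Adding one Laplace variable for each dyadic interval containing a point is the binary tree mechanism of \citet{DNPR10} and \citet{CSS10}, in the form given by the former. Euler tours~\citep{TV85}, the representation of subtrees by intervals~\citep{KNR92}, and the partition of an interval into maximal dyadic ones are classical. The closest relatives of Lemma~\ref{lem:cover} come from ancestry labeling. There \citet{FK09} use a recursion on separators to give the vertices of a shallow tree padded intervals with coarsely rounded endpoints, and \citet{DKR15} round intervals during a depth-first traversal. What we add is the timed walk, which supplies such padding directly, and the use of padding to bound sensitivity.

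\section{Background: Private Graph Model}

Let $\mathbf{T}=(\mathbf{V},\mathbf{E})$ be a public tree with root $r$ and $V=|\mathbf{V}|\ge2$ vertices. Its depth $h$ is the largest number of edges on a path starting at $r$. The private input is a weight function $w:\mathbf{E}\to\mathbb{R}_{\ge0}$, and $d(x,y)$ is the total weight of the path joining $x$ and $y$. Writing $x\wedge y$ for the lowest common ancestor, we have
\begin{equation}\label{eq:lca}
d(x,y)=d(r,x)+d(r,y)-2d(r,x\wedge y).
\end{equation}
For $v\ne r$, let $e_v$ be the edge from $v$ to its parent, let $\mathbf{T}_v$ consist of $v$ and its descendants, and let $n_v=|\mathbf{T}_v|$. We write $\log$ for the logarithm to base two.

\begin{definition}[DP for edge weights~\citep{Sealfon16}]
Weight functions $w,w'$ are \emph{neighbors} if $\|w-w'\|_1\le1$. An algorithm $\mathbf{A}$ is \emph{$\epsilon$-differentially private} if $\Pr[\mathbf{A}(w)\in O]\le e^{\epsilon}\Pr[\mathbf{A}(w')\in O]$ for all neighbors $w,w'$ and all measurable sets $O$.
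\end{definition}

\noindent\textbf{The release problem.} The task is to output estimates $d_e(x,y)$ under $\epsilon$-DP while keeping the additive error $\max_{x,y\in\mathbf{V}}|d_e(x,y)-d(x,y)|$ small.

\vspace{0.1in}
\noindent\textbf{Technical tools.} We need two standard facts about the distribution $Lap(b)$, whose density is $e^{-|z|/b}/(2b)$.

\begin{lemma}[Laplace mechanism~\citep{DMNS06}]\label{lem:laplace}
Suppose that a vector-valued function $f$ satisfies $\|f(w)-f(w')\|_1\le\Delta$ for all neighbors $w,w'$, and that $Z$ has independent $Lap(\Delta/\epsilon)$ coordinates. Then any fixed function of $f(w)+Z$ is $\epsilon$-differentially private.
\end{lemma}

\begin{proof}
By the triangle inequality, the densities of $f(w)+Z$ and $f(w')+Z$ have ratio at most $\exp(\epsilon\|f(w)-f(w')\|_1/\Delta)\le e^\epsilon$ everywhere. Integrate over the preimage of $O$.
\end{proof}

\begin{lemma}[Tail bound]\label{lem:tail}
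If $Z_1,\dots,Z_k$ are independent $Lap(b)$ variables and $0<p<1$, then $\sum_i|Z_i|\le2b\ln(2^k/p)$ with probability at least $1-p$.
\end{lemma}

\begin{proof}
We have $\mathbb{E}\,e^{|Z_i|/(2b)}=\int_0^\infty e^{s/2}e^{-s}\,ds=2$. Apply Markov's inequality to $\prod_i e^{|Z_i|/(2b)}$, whose mean is $2^k$.
\end{proof}

\section{Distances Release in Trees}

Walk around $\mathbf{T}$ in any fixed depth-first order, leaving $r$ at time $0$. Each edge $e_v$ is crossed once downward and once upward. \emph{Let each of these two crossings take $n_v$ units of time}, and let $t(u)$ be the first time at which the walk is at $u$. These times do not depend on the weights.

For $v\ne r$, let $\alpha_v$ be the time at which the walk starts down $e_v$, and $\beta_v$ the time at which it finishes coming back up. Then
\begin{equation}\label{eq:width}
\beta_v-\alpha_v=2\sum_{u\in\mathbf{T}_v}n_u\le2hn_v,
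\end{equation}
because the sum counts each vertex of $\mathbf{T}_v$ once for each of its at most $h$ ancestors in $\mathbf{T}_v$, itself included. Summing \eqref{eq:width} over the children of $r$ shows that the walk ends before time $2hV$.

Let $N$ be the power of two with $2hV\le N<4hV$. Let $\mathcal{D}$ be the family of \emph{dyadic intervals}: the set $\{0,\dots,N-1\}$, its two halves, their halves, and so on down to single points. Put
$$\Delta=2\lceil\log(4h)\rceil.$$

\begin{lemma}[Covering a subtree]\label{lem:cover}
For each $v\ne r$ there is a family $\mathcal{D}_v$ of at most $\Delta$ disjoint dyadic intervals such that, for every vertex $u$, their union contains $t(u)$ if and only if $u\in\mathbf{T}_v$.
\end{lemma}

\begin{proof}
Let $J$ be the set of integers strictly between $\alpha_v$ and $\beta_v$. Then $t(u)\in J$ exactly when $u\in\mathbf{T}_v$. In that case $t(u)$ is at least $n_v$ away from both $\alpha_v$ and $\beta_v$, since crossing $e_v$ takes that long. The maximal dyadic intervals contained in $J$ partition $J$. Let $\mathcal{D}_v$ consist of those that contain some $t(u)$. It remains to count them.

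Take $I\in\mathcal{D}_v$. Since $0\notin J$, it is one half of a dyadic interval $I'$. By maximality $I'\not\subseteq J$, so the other half contains $\alpha_v$ or $\beta_v$. This leaves at most two choices for $I$ of any given size. Moreover, $I'$ contains both this endpoint and some $t(u)\in J$, so $2|I|>n_v$. Together with \eqref{eq:width}, this gives
$$n_v/2<|I|<2hn_v.$$
At most $\lceil\log(4h)\rceil$ powers of two lie in this range.
\end{proof}

Algorithm~\ref{alg:tree} uses only the times $t(u)$. The families $\mathcal{D}_v$ appear in the privacy proof and need not be computed.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\Input{Rooted tree $\mathbf{T}$, weights $w$, privacy parameter $\epsilon$.}
\Output{An estimate $d_e(x,y)$ for every pair of vertices.}
Draw independent $Z_I\sim Lap(\Delta/\epsilon)$ for all $I\in\mathcal{D}$.\;
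For each vertex $u$, set $D(u):=d(r,u)+\sum_{I\in\mathcal{D}:\,t(u)\in I}Z_I$.\;
Return $d_e(x,y):=D(x)+D(y)-2D(x\wedge y)$ for all $x,y$.\;
\caption{Private release of tree distances.}
\label{alg:tree}
\end{algorithm}

\begin{theorem}[All-pairs distances on rooted trees]\label{thm:main}
Let $\mathbf{T}$ have $V\ge2$ vertices and depth $h$, and let $\epsilon>0$. Algorithm~\ref{alg:tree} is $\epsilon$-differentially private. For every $w$ and every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
$$\max_{x,y\in\mathbf{V}}|d_e(x,y)-d(x,y)|\le\frac{16\lceil\log(4h)\rceil}{\epsilon}\,\ln\frac{8hV^2}{\gamma}.$$
\end{theorem}

\begin{proof}
\emph{Privacy.} For $I\in\mathcal{D}$, define $f_I(w)=\sum_{v\ne r:\,I\in\mathcal{D}_v}w(e_v)$. By Lemma~\ref{lem:cover}, each weight occurs in at most $\Delta$ of these sums, so $\|f(w)-f(w')\|_1\le\Delta\|w-w'\|_1$. By the same lemma, $t(u)$ lies in exactly one member of $\mathcal{D}_v$ if $u\in\mathbf{T}_v$, and in none otherwise. Therefore
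$$\sum_{I\ni t(u)}f_I(w)=\sum_{v\ne r:\,u\in\mathbf{T}_v}w(e_v)=d(r,u).$$
Thus $D(u)=\sum_{I\ni t(u)}(f_I(w)+Z_I)$. The output is a fixed function of $f(w)+Z$, and Lemma~\ref{lem:laplace} applies.

\emph{Utility.} Each $t(u)$ lies in $k=1+\log N$ dyadic intervals, and $2^k<8hV$. Apply Lemma~\ref{lem:tail} with $p=\gamma/V$ and take a union bound over the vertices. With probability at least $1-\gamma$,
$$|D(u)-d(r,u)|\le\frac{2\Delta}{\epsilon}\ln\frac{8hV^2}{\gamma}\qquad\text{for all }u\in\mathbf{V}.$$
By \eqref{eq:lca}, the error of every pair is at most four times this bound.
\end{proof}

To compare with \citet{FanLi22}, take $h\ge2$ and $\gamma\le1/2$, the usual convention that keeps the logarithms in their bound away from zero. Since $h<V$ and $\log(V/\gamma)\le2\log V\cdot\log(1/\gamma)$, our error is
$$O(\log h\cdot\log(V/\gamma))/\epsilon\;\le\;O(\log V\cdot\log h\cdot\log(1/\gamma))/\epsilon.$$
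This implies their bound $O(\log^{1.5}V\cdot\log^{1.5}h\cdot\log(1/\gamma))/\epsilon$, with a factor $\sqrt{\log V\cdot\log h}$ to spare. For $h=O(\log V)$ the error is $O(\log\log V\cdot\log(V/\gamma))/\epsilon$.

\section{Conclusion}

We have derived the tree theorem of \citet{FanLi22}, in the stronger form $O(\log h\cdot\log(V/\gamma))/\epsilon$, from one covering lemma and one use of the Laplace mechanism. On a path, releasing distances includes releasing all prefix sums of a bit string. For fixed $\epsilon\in(0,1)$, that task requires expected maximum error $\Omega(\log^2V)$ under $\epsilon$-DP~\citep{BDL26,HL26}. Integrating the tail bound of Theorem~\ref{thm:main} shows that Algorithm~\ref{alg:tree} attains this order on paths. We do not claim that the product $\log V\cdot\log h$ is optimal when $h$ is much smaller than $V$.

\end{document}
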